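# Bulk Allocation with Shared Emergency Charges: The Caterer's Problem with Many Dishes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Kodialam's Caterer's problem, one item is stocked against an unknown demand, and a shortage triggers a fixed emergency charge. We study the problem with many items that share their emergency deliveries, so that the charge is a monotone function of the set of items that run short. Only lower bounds on the demands are known, and an emergency unit costs at least as much as an advance unit. For every submodular charge we characterize the optimal randomized competitive ratio and show that one random number, common to all items, attains it. Randomization improves the ratio by a factor of at most 3/2 for submodular charges and at most 2 for subadditive charges. Both factors are tight. When the charge is a sum of fixed supplier fees, we give a closed-form algorithm within a factor 1.2295… of the optimal ratio. No polynomial-time algorithm guarantees a smaller constant factor unless NP = RP. The analysis also characterizes the defender's security value in the network General Lotto game on every graph.

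## 1 INTRODUCTION

Resources often have to be ordered before the demand, or even its distribution, is known. Kodialam [1] modeled this situation as the *Caterer's problem*. A caterer prepares plates at unit cost for an unknown number of guests. If there are too few plates, the missing ones cost $\alpha$ each, and delivering them incurs a fixed charge $b$. That paper derives deterministic and randomized competitive algorithms for a single item.

A stockpile usually holds many items, and their emergency charges do not simply add up. A truck that is sent for masks can also carry test kits. Shared ordering costs are standard in *joint replenishment*, where they are modeled by submodular functions and the task is to schedule orders over time [2]. Here we ask a single stage question. *How should the caterer hedge when several dishes share the emergency charge, and how much is randomization then worth?*

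The closest work with several interacting items concerns attack and defense. Kovenock and Roberson [3] study contests in which losing one target loses a whole network. Aghajan, Paarporn and Marden [4] study a General Lotto game in which an edge of a graph is lost when either endpoint is lost. They solve it on bipartite graphs, using a defense driven by one random number, and give bounds for other graphs. Our results cover every monotone submodular loss and close the gap between their bounds.

### 1.1 The Caterer's Problem with Many Dishes

A caterer serves $n$ dishes and knows a positive lower bound on the demand for each. A portion costs 1 in advance and $\alpha\ge1$ at the last minute. If the dishes in a set $S$ run short, the caterer also pays $f(S)$. Some natural charges are the following.

- *One truck.* Any shortage costs $b$.
- *Supplier charges.* Supplier $j$ charges $b_j$ if any dish in a set $A_j$ runs short. These are the weighted coverage functions.
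- *Tree routes.* Dishes are fetched along a rooted tree, and every edge used is paid for once. This is a supplier charge in which the sets $A_j$ are *laminar*: any two are nested or disjoint.

All three are *submodular*, meaning that $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$. We also consider the larger class of *subadditive* charges, for which $f(S)+f(T)\ge f(S\cup T)$.

### 1.2 Deterministic and Randomized Competitive Ratios

The competitive ratio is the worst case, over all demands, of the expected cost divided by the cost of a caterer who knows the demand. Let $\lambda_d$ and $\lambda_r$ be the optimal deterministic and randomized ratios. Define two constants by

$$(1+\theta)e^{-\theta}=\tfrac12,\qquad \theta=1.6783\ldots,\qquad \rho=\frac1{1-e^{-\theta}}=1.2295\ldots \tag{1}$$

We prove the following for monotone charges, $\alpha\geq 1$, and no upper bound on demand.

- For submodular charges, $\lambda_r$ is determined by an optimal coupling problem with explicit marginals (Theorem 4.2).
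- For supplier charges, a closed-form algorithm has ratio at most $\rho\lambda_r$. It is exactly optimal for tree routes (Theorem 4.3).
- The supremum of $\lambda_d/\lambda_r$ is $3/2$ for submodular charges, $2$ for subadditive charges, and infinite for general monotone charges (Theorem 5.1). For one dish it is at most $\sqrt2$.
- The factor $\rho$ is the best possible in polynomial time for supplier charges, unless NP = RP (Theorem 6.1). This holds even for algorithms that only output a stock and give no estimate of their own ratio.

### 1.3 Solution Technique

For one dish, [1] makes the ratio constant up to a threshold demand and solves a differential equation. With many dishes, the adversary also chooses which dishes to exhaust, and the caterer chooses a joint distribution. We describe a demand by the *quantile* that it reaches in each stock. The cost then becomes linear in the caterer's quantile functions, and duality applies.

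For the computational lower bound, we hide a small set of dishes that together involve every supplier. An optimal caterer protects this set cheaply. We show that any algorithm beating the factor $\rho$ must overstock the set, and so reveals where it is.

## 2 PROBLEM DEFINITION

Let $N=\{1,\dots,n\}$. Write $x(S)=\sum_{i\in S}x_i$ and $|x|=x(N)$. The demand $y$ satisfies $y_i\ge\ell_i>0$, and we put $L=|\ell|$. Every charge $f$ is monotone, with $f(\emptyset)=0$. An initial allocation $x\geq 0$ has total cost

$$TC(x,y)=|x|+\alpha\sum_i(y_i-x_i)^++f(\{i:y_i>x_i\}).$$

Since $\alpha\ge1$, we have $OPT(y)=|y|$. The adversary is oblivious: it knows the distribution of $x$ but not its outcome.

Raising an allocation $x_i<\ell_i$ to $\ell_i$ never increases the cost. We therefore write $x=\ell+Z$ and $y=\ell+v$ with $Z,v\ge0$, and call $Z$ the *reserve*. Define

$$\Phi_\lambda(Z)=\mathbb E|Z|+\sup_{v\ge0}\Big\{\alpha\sum_i\mathbb E(v_i-Z_i)^++\mathbb E f(\{i:v_i>Z_i\})-\lambda|v|\Big\}. \tag{2}$$

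Then

$$Z\text{ is }\lambda\text{-competitive}\iff\Phi_\lambda(Z)\le(\lambda-1)L. \tag{3}$$

This condition forces $\mathbb E|Z|\le(\lambda-1)L$ (take $v=0$) and $\lambda\ge\alpha$ (let $v\to\infty$).

## 3 DETERMINISTIC COMPETITIVE ALGORITHM

Let $D(\lambda)$ be the maximum of $\mathbb E f(S)$ over random sets $S$ with $\Pr(i\in S)\le1/\lambda$ for all $i$. This is the worst-case correlated expectation studied in [5].

**THEOREM 3.1.** *For every monotone charge,*

$$\lambda_d=\min\{\lambda\ge\alpha: D(\lambda)\le(\lambda-1)L\}.$$

*If $\lambda_d>\alpha$, then $D(\lambda_d)=(\lambda_d-1)L$.*

**PROOF.** Fix a reserve $z$ and $\lambda\ge\alpha$. To exhaust exactly the set $S$, the adversary does best by taking $v_i$ just above $z_i$ on $S$ and $v_i=0$ elsewhere. Hence

$$\Phi_\lambda(z)=|z|+\max_S\,[f(S)-\lambda z(S)]. \tag{4}$$

Minimizing over $z\ge0$ is a linear program whose dual defines $D(\lambda)$. The function $D$ is concave in $1/\lambda$, and therefore continuous. Both claims follow from (3). $\square$

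## 4 RANDOMIZED COMPETITIVE ALGORITHM

We call a reserve *synchronized* if all its coordinates are nondecreasing functions of one uniform random number $U\in[0,1)$. We first show that such reserves are optimal for submodular charges. We then construct an explicit one for supplier charges.

### 4.1 Randomized Algorithm for Submodular Charges

In this subsection, the statements about $\Phi_\lambda$ need only $\lambda>0$ and $0\le\alpha\le\lambda$. Section 7 uses them with $\alpha=0$.

The Lovász extension of $f$ is

$$\hat f(\tau)=\int_0^1f(S_t)\,dt,\qquad S_t=\{i:\tau_i>t\},\quad \tau\in[0,1]^N.$$

By a theorem of Lovász [6], if $f$ is monotone and submodular and a random set $S$ has $\Pr(i\in S)\ge\tau_i$ for all $i$, then $\mathbb E f(S)\ge\hat f(\tau)$.

Let $Z$ have finite mean. Let $z_i$ be the left-continuous quantile function of $Z_i$, with $z_i(0)=0$. There is a measure $\mu_i$ on $[0,1)$ with $z_i(t)=\mu_i([0,t))$, and $\mathbb E Z_i=\int(1-t)\,d\mu_i$. Put

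$$\Psi(\mu,\tau)=\hat f(\tau)+\sum_i\int\big[(1-t)-(\lambda-\alpha t)\mathbf 1\{\tau_i>t\}\big]\,d\mu_i(t).$$

**LEMMA 4.1.** *If $f$ is submodular, then $\Phi_\lambda(Z)\ge\sup_\tau\Psi(\mu,\tau)$. Equality holds when $Z$ is synchronized.*

**PROOF.** Whenever $z_i(s)$ is finite, Fubini's theorem gives

$$\lambda z_i(s)-\alpha\int_0^s(z_i(s)-z_i(t))\,dt=\int_{[0,s)}(\lambda-\alpha t)\,d\mu_i(t). \tag{5}$$

Given $\tau\in[0,1)^N$, take $v_i=z_i(\tau_i)+\epsilon$. Dish $i$ runs short with probability at least $\tau_i$, so the expected charge is at least $\hat f(\tau)$. Also,

$$\mathbb E(v_i-Z_i)^+\ge\int_0^{\tau_i}(z_i(\tau_i)-z_i(t))\,dt.$$

Using (5) and letting $\epsilon\to0$ gives $\Phi_\lambda(Z)\ge\Psi(\mu,\tau)$. Coordinates $\tau_i=1$ follow by monotone convergence.

Now let $Z_i=z_i(U)$ and fix $v$. Put $\tau_i=\sup\{t<1:z_i(t)<v_i\}$, with $\tau_i=0$ if $v_i=0$. Almost surely the shortage set is $\{i:\tau_i>U\}$, so the expected charge is exactly $\hat f(\tau)$. The other terms for dish $i$ inside the braces of (2) are

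$$\alpha\int_0^{\tau_i}(v_i-z_i(t))\,dt-\lambda v_i.$$

For fixed $\tau_i$, this is nonincreasing in $v_i$. Left continuity gives $v_i\ge z_i(\tau_i)$. Replacing $v_i$ by $z_i(\tau_i)$ and applying (5) proves the reverse inequality. $\square$

Define the nonincreasing function

$$q_\lambda(t)=\frac{1-t}{\lambda-\alpha t},\qquad 0\le t<1.$$

Call a random vector $\tau\in[0,1]^N$ *admissible* if $\Pr(\tau_i>t)\le q_\lambda(t)$ for all $i$ and $t$. Let

$$R(\lambda)=\max\{\mathbb E\hat f(\tau):\tau\text{ admissible}\}.$$

The maximum exists because the admissible laws form a weakly compact set. Any uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, however correlated, define an admissible vector through

$$S_t=\{i:\xi_i<q_\lambda(t)\}. \tag{6}$$

**THEOREM 4.2.** *If $f$ is monotone and submodular, then $\min_Z\Phi_\lambda(Z)=R(\lambda)$, and a synchronized reserve attains the minimum. For $\alpha\geq1$, the optimal randomized ratio is*

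$$\lambda_r=\min\{\lambda\ge\alpha:R(\lambda)\le(\lambda-1)L\},$$

*and it too is attained by a synchronized reserve.*

**PROOF.** For admissible $\tau$, every integrand in the sum defining $\Psi$ has nonnegative expectation. Lemma 4.1 therefore gives $\Phi_\lambda(Z)\ge R(\lambda)$ for all $Z$.

For the converse, restrict each $\mu_i$ to the points $0,1/m,\dots,(m-1)/m$. Rounding $\tau$ up to multiples of $1/m$ does not decrease $\hat f(\tau)$ and leaves the rest of $\Psi$ unchanged. Thus $\min_\mu\max_\tau\Psi$ is a finite linear program. Its dual maximizes $\mathbb E\hat f(\tau)$ over random grid vectors with

$$\Pr(\tau_i>k/m)\le q_\lambda(k/m),\qquad 0\le k<m.$$

For such a vector, $\tau'=(\tau-1/m)^+$ is admissible because $q_\lambda$ is nonincreasing. Moreover, $\hat f(\tau')\ge\hat f(\tau)-f(N)/m$. Hence there is a synchronized reserve $Z^m$ with $\Phi_\lambda(Z^m)\le R(\lambda)+f(N)/m$.

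These reserves have bounded means. By Helly's selection theorem, a subsequence of their quantile functions converges pointwise on $(0,1)$. For each demand the cost is nonnegative, and it is lower semicontinuous in the reserve because $f$ is monotone. By Fatou's lemma, the limiting synchronized reserve has $\Phi_\lambda\le R(\lambda)$.

The formula for $\lambda_r$ follows from (3). Applying the same compactness argument as $\lambda\downarrow\lambda_r$ shows that $\lambda_r$ is attained. $\square$

### 4.2 An Explicit Algorithm for Supplier Charges

The linear programs above have exponential size. For the supplier charge

$$f(S)=\sum_jb_j\mathbf 1\{S\cap A_j\ne\emptyset\},\qquad d_j=|A_j|,$$

we can avoid them. Define

$$\bar R(\lambda)=\sum_jb_j\int_0^1\min\{1,d_jq_\lambda(t)\}\,dt,$$

and let $\bar\lambda$ be the least $\lambda\ge\alpha$ with $\bar R(\lambda)\le(\lambda-1)L$. The algorithm has three steps.

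1. Find $\lambda=\bar\lambda$ by bisection.
2. Put $t_j=0$ if $d_j\le\lambda$, and $t_j=(d_j-\lambda)/(d_j-\alpha)$ otherwise.
3. Draw one uniform number $U$ and hold the reserves

$$Z_i=\sum_{j:\ i\in A_j,\ t_j<U}\frac{b_j}{\alpha}\,\ln\frac{\lambda-\alpha t_j}{\lambda-\alpha U}. \tag{7}$$

**THEOREM 4.3.** *For every supplier charge and every $\alpha\ge1$, this algorithm is $\bar\lambda$-competitive, and $\bar\lambda\le\rho\lambda_r$. If the sets $A_j$ are laminar, then $\bar\lambda=\lambda_r$.*

We first prove the inequality that produces the constant $\rho$.

**LEMMA 4.4.** *For all $d>0$ and $\lambda\ge\alpha$,*

$$\int_0^1\min\{1,d\,q_{\rho\lambda}(t)\}\,dt\le\rho\int_0^1\big(1-e^{-d\,q_\lambda(t)}\big)\,dt.$$

**PROOF.** By continuity, assume $\lambda>\alpha$. Put $a=d/\lambda$ and $\beta=\alpha/d$, so that $\beta a<1$. For $0\le x<a$, the sets $\{t:d\,q_\lambda(t)>x\}$ and $\{t:d\,q_{\rho\lambda}(t)>x\}$ have lengths

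$$\frac{a-x}{a(1-\beta x)}\qquad\text{and}\qquad\frac{(a-\rho x)^+}{a(1-\beta x)}.$$

Both are empty for $x\ge a$. Expanding $1/(1-\beta x)$, we find that the right side of the lemma minus the left side is $a^{-1}\sum_{k\ge0}\beta^kH_k(a)$, where

$$H_k(a)=\rho\int_0^ax^ke^{-x}(a-x)\,dx-\int_0^1x^k(a-\rho x)^+\,dx.$$

We show that every $H_k$ is nonnegative. It is continuously differentiable, with $H_k(0)=H_k'(0)=0$. For $a\neq\rho$,

$$H_k''(a)=a^k\big(\rho e^{-a}-\rho^{-k-1}\mathbf 1\{a<\rho\}\big).$$

Since $\rho^6>3.45>e^\rho$, the function $H_k$ is convex for $k\ge4$, and hence nonnegative.

For $k\le3$, put $\Gamma_k(c)=\int_0^cx^ke^{-x}dx$. For any $c>0$ and $a\ge\rho$,

$$H_k(a)\ge a\Big(\rho\Gamma_k(c)-\frac1{k+1}\Big)+\rho\Big(\frac1{k+2}-\Gamma_{k+1}(c)\Big).$$

The following choices make both brackets nonnegative. The first row is (1).

| $k$ | $c$ | $\rho\Gamma_k(c)$ | $\Gamma_{k+1}(c)$ |
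|---|---|---|---|
| 0 | $\theta$ | $=1$ | $=1/2$ |
| 1 | 1.40 | $>0.501$ | $<0.3331$ |
| 2 | 1.28 | $>0.340$ | $<0.247$ |
| 3 | 1.21 | $>0.255$ | $<0.193$ |

Thus $H_k\ge0$ on $[\rho,\infty)$. On $[0,\rho]$, the function is first convex and then concave. It is nonnegative on the convex part and at both ends of the concave part, so it is nonnegative throughout. $\square$

**PROOF OF THEOREM 4.3.** For $t<1$, we have $d_jq_\lambda(t)\le1$ exactly when $t\ge t_j$. The reserve (7) is synchronized, with

$$d\mu_i(t)=\sum_{j:\,i\in A_j}b_j\,\frac{\mathbf 1\{t\ge t_j\}}{\lambda-\alpha t}\,dt.$$

For every $\tau$, therefore,

$$\Psi(\mu,\tau)=\sum_jb_j\int_0^1\Big[\mathbf 1\{S_t\cap A_j\ne\emptyset\}+\mathbf 1\{t\ge t_j\}\big(d_jq_\lambda(t)-|S_t\cap A_j|\big)\Big]dt\le\bar R(\lambda).$$

By Lemma 4.1 and (3), the algorithm is $\bar\lambda$-competitive.

Next take independent $\xi_i$ in (6). Then $S_t$ meets $A_j$ with probability at least $1-e^{-d_jq_\lambda(t)}$. Lemma 4.4 and Theorem 4.2 give

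$$\bar R(\rho\lambda_r)\le\rho R(\lambda_r)\le\rho(\lambda_r-1)L\le(\rho\lambda_r-1)L.$$

Hence $\bar\lambda\le\rho\lambda_r$.

Finally, suppose the sets are laminar. Together with $N$ and the singletons, the distinct nonempty sets form a rooted tree. Draw $\xi_N$ uniformly from $[0,1/n]$ and work down the tree. At a node $B$, select one child $A$ with probability $|A|/|B|$ and put $\xi_A=\xi_B$. Give every other child $A'$ a value uniform on $[1/|B|,1/|A'|]$.

By induction, each $\xi_A$ is uniform on $[0,1/|A|]$ and equals $\min_{i\in A}\xi_{\{i\}}$. Use the singleton values in (6). Then $S_t$ meets $A_j$ with probability exactly $\min\{1,d_jq_\lambda(t)\}$. Thus $R=\bar R$, and $\lambda_r=\bar\lambda$. $\square$

*Remarks.*

1. For one dish, (7) is the truncated exponential distribution of [1].
2. A supplier with $d_j\le\bar\lambda$ enters $\bar R(\bar\lambda)$ exactly as if each of its dishes paid the full fee separately. For a supplier with $d_j>\bar\lambda$, the caterer holds nothing on its account with probability $t_j$.
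3. Finite precision suffices. Any $\lambda\ge\bar\lambda$ can be used in Step 1, giving ratio at most $\lambda$. Rounding $U$ down and the reserves up to multiples of $\gamma$ adds at most $\gamma(\alpha+(f(N)+n)/L)$. Thus the factor $\rho+\epsilon$ is achieved in polynomial time.

## 5 THE GAIN FROM RANDOMIZATION

For one dish, $D(\lambda)=b/\lambda$ and $R(\lambda)\ge b/(2\lambda)$, which gives $\lambda_d\le\sqrt2\,\lambda_r$. Shared charges make randomization more valuable.

**THEOREM 5.1.** *Fix $\alpha\ge1$ and let $f$ be monotone.*

*(a) If $f$ is submodular, then $\lambda_r\ge2\lambda_d^2/(3\lambda_d-1)$.*

*(b) If $f$ is subadditive, then $\lambda_d\le2\lambda_r-1$.*

*(c) The supremum of $\lambda_d/\lambda_r$ is $3/2$ over submodular instances, $2$ over subadditive instances, and infinite over all instances.*

**PROOF.** (a) The claim is immediate if $\lambda_r=\lambda_d$. Otherwise $\lambda_d>\alpha$, and Theorem 3.1 supplies a random set $S$ with $\Pr(i\in S)\le1/\lambda_d$ and $\mathbb E f(S)=(\lambda_d-1)L$. Independently draw $\sigma$ uniformly from $[1-\lambda_r/\lambda_d,1]$, and put $\tau=\sigma\mathbf 1_S$. Then

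$$\Pr(\tau_i>t)\le(1-t)/\lambda_r\le q_{\lambda_r}(t).$$

Theorem 4.2 now gives

$$\lambda_r-1\ge\Big(1-\frac{\lambda_r}{2\lambda_d}\Big)(\lambda_d-1),$$

which rearranges to (a).

(b) We use a symmetry argument that Feldman, Fu, Gravin and Lucier [7] applied to auctions. Let $Z$ be $\lambda$-competitive, put $s=(\lambda-1)L-\mathbb E|Z|$, and let $Z'$ be an independent copy of $Z$.

For any $S$, the sets $\{i\in S:Z_i'\ge Z_i\}$ and $\{i\in S:Z_i\ge Z_i'\}$ have the same law, and their union is $S$. Each therefore has expected charge at least $f(S)/2$. In (2), take $v_i=Z_i'+\epsilon$ on $S$ and $v_i=0$ elsewhere. Averaging over $Z'$ and letting $\epsilon\to0$ gives

$$f(S)/2\le s+\lambda\,\mathbb E Z(S).$$

By (4), the deterministic reserve $z=2\,\mathbb E Z$ satisfies

$$\Phi_{2\lambda-1}(z)\le\Phi_\lambda(z)\le2\,\mathbb E|Z|+2s=2(\lambda-1)L.$$

It is therefore $(2\lambda-1)$-competitive.

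(c) The upper bounds follow from (a) and (b). For the first lower bound, take one truck with $b=(n-1)L$. A uniformly random singleton shows that $D(\lambda)=b$ for $\lambda\le n$, so $\lambda_d\ge n$. At $\lambda=\alpha+2n/3$,

$$\bar R(\lambda)\le b\int_0^1\min\{1,\tfrac32(1-t)\}\,dt=\tfrac23b\le(\lambda-1)L.$$

Hence $\lambda_r\le\alpha+2n/3$, and $\lambda_d/\lambda_r\to3/2$ as $n\to\infty$.

For the other two bounds, fix $L$ and take $K$ blocks of $m$ dishes each. Let

$$f(S)=c\,\mathbf 1\{S\ne\emptyset\}+b\,\mathbf 1\{S\text{ contains a block}\},\qquad b+c=(K-1)L.$$

A uniformly random block shows that $\lambda_d\ge K$.

Given $\lambda>\alpha$, put $h=b/((\lambda-\alpha)m)$. In each block, choose one dish uniformly at random and give it a reserve uniform on $[0,h]$. A block $B$ runs short entirely with probability at most $v(B)/(mh)$. It follows that $\Phi_\lambda\le Kh/2+c$, so

$$\limsup_{m\to\infty}\lambda_r\le\max\{\alpha,1+c/L\}.$$

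If $b=c$, all nonzero charges lie in $\{b,2b\}$, so $f$ is subadditive, and $1+c/L=(K+1)/2$. If $c=0$, the bound is $\alpha$. Letting $K\to\infty$ proves both claims. $\square$

## 6 LOWER BOUND FOR POLYNOMIAL-TIME ALGORITHMS

We now show that the factor in Theorem 4.3 cannot be improved efficiently. An algorithm receives $\ell$ and the list of pairs $(A_j,b_j)$, and outputs an allocation. Its expected competitive ratio is taken over all its random choices.

**THEOREM 6.1.** *Fix a rational $\alpha\ge1$ and $\epsilon>0$. Suppose a randomized polynomial-time algorithm has expected competitive ratio at most $(\rho-\epsilon)\lambda_r$ on every instance with supplier charges. Then NP = RP.*

### 6.1 Results Used in the Proof

We use three published results.

**Maximum coverage** (Feige [8], in the form stated in [9, Section 2]). Fix $c_0,\eta>0$. Given $k$ and a system of equal-sized subsets of a universe, it is NP-hard to distinguish the following cases.

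- YES: some $k$ of the sets partition the universe.
- NO: any $s\le c_0k$ sets cover at most a fraction $1-(1-1/k)^s+\eta$ of it.

Instances with bounded $k$ can be solved by enumeration and replaced by trivial ones. After adjusting the constants, we may therefore take the NO condition to be

$$\text{for every }s,\text{ any }s\text{ sets cover at most a fraction }1-e^{-s/k}+\eta. \tag{8}$$

Taking $C$ disjoint copies of a system and replacing $k$ by $Ck$ preserves the YES case. By concavity, it also preserves (8). Any constant number of systems can thus be given the same $k$.

**Multiplicative weights** [10]. Suppose $m$ options receive gains in $[0,B]$ in each round, possibly depending on the current weights. After $O(B^2\gamma^{-2}\log (2m))$ rounds, the multiplicative weights rule has average weighted gain at least that of the best option minus $\gamma$.

**Unique satisfiability** [11]. If a randomized polynomial-time algorithm finds, with high probability, the satisfying assignment of every formula that has exactly one, then NP = RP.

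### 6.2 Identifying a NO System

**LEMMA 6.2.** *Under the hypothesis of Theorem 6.1, there are constants $M\geq2$ and $\eta>0$ with the following property. Given $M$ systems, each YES or NO and at most one of them YES, a randomized polynomial-time procedure identifies a NO system with exponentially small error probability.*

**PROOF.** Assume $\epsilon<1/5$ and put $\delta=\epsilon/8$. Choose $M$ and $\eta$ with $\theta/M+M\eta\le\delta/2$. Define $\nu=\int_0^1(1-e^{-\theta t})\,dt$. By (1),

$$\nu+\frac1{2\theta}=\frac1\rho. \tag{9}$$

Let the systems have universes $\Omega_1,\dots,\Omega_M$, a common $k$, and at most $m$ sets each. If all are NO, any answer is correct. For the analysis, suppose that system $j^*$ is YES, with partition $\mathcal T$.

*Step 1: A caterer's instance.* Let $w_j$ be any probability distribution on the sets of system $j$. Fix an integer $Q\ge8m/\epsilon$. For each set $A$ in system $j$, create $\lfloor Qw_j(A)\rfloor+1$ dishes, called copies of $A$. Add dishes that need no supplier until each system has exactly $Q+m$ dishes. Thus $n=M(Q+m)$, whatever the weights.

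Create one supplier for each $\omega\in\prod_j\Omega_j$, with equal fees summing to 1. A copy of a set $A$ from system $j$ needs supplier $\omega$ exactly when $\omega_j\in A$.

Put $\kappa=n/k$ and $\Lambda=(\rho-\epsilon/2)\kappa/\theta$. Choose a rational $L$ with

$$\nu+\delta/2\le\kappa L/\theta\le\nu+\delta,$$

and set $\ell_i=L/n$. Then $\Lambda<\kappa$ and $\Lambda L\le1$. By also taking $Q$ to be at least a large constant times $k$, we ensure that

$$\Lambda\ge\alpha+1,\qquad\Lambda\ge(\rho-\epsilon)(\alpha+\kappa/\theta).$$

The instance has polynomial size.

*Step 2: The optimal ratio is small.* Suppose $S$ contains $s^*$ dishes from system $j^*$. Each set of that system covers a fraction $1/k$ of its universe. Applying (8) to the other systems gives

$$f(S)\le s^*/k+1-e^{-|S|/k}+M\eta.$$

At $\lambda=\alpha+\kappa/\theta$, we have $q_\lambda(t)\le\theta(1-t)/\kappa$. For an admissible vector, $S_t$ therefore has expected size at most $k\theta(1-t)$. In expectation, at most $k\theta/M$ of its dishes come from system $j^*$. Jensen's inequality gives

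$$R(\lambda)\le\theta/M+\nu+M\eta\le\nu+\delta/2\le(\lambda-1)L.$$

Hence $\lambda_r\le\alpha+\kappa/\theta$, and the assumed algorithm produces a $\Lambda$-competitive reserve $Z$.

We may replace each $Z_i$ by $\min\{Z_i,1\}$. If $|v|\le1$, this changes no shortage. If $|v|>1$, the expression in braces in (2) is at most $1-(\Lambda-\alpha)|v|\le0$. So the capped reserve is still $\Lambda$-competitive.

*Step 3: The algorithm overstocks the partition.* For each set $A$, define

$$g(A)=n\min\{\mathbb E Z_i:i\text{ is a copy of }A\}\in[0,n].$$

Let $T$ contain one minimizing copy of each set in $\mathcal T$. Then $f(T)=1$. Draw $\sigma$ uniformly from $[1-\Lambda/\kappa,1]$, and note that $(\Lambda-\alpha t)\Pr(\sigma>t)\le\kappa(1-t)$. Averaging Lemma 4.1 over $\tau=\sigma\mathbf 1_T$ gives

$$\Lambda L\ge\Phi_\Lambda(Z)\ge1-\frac{\Lambda}{2\kappa}+\mathbb E|Z|-\kappa\,\mathbb E Z(T).$$

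By (9), it follows that

$$\frac1k\sum_{A\in\mathcal T}g(A)-\mathbb E|Z|\ \ge\ 1-\Big(\rho-\frac\epsilon2\Big)\Big(\frac1\rho+\delta\Big)\ \ge\ \frac{\epsilon}{2\rho}-\frac{\rho\epsilon}{8}\ \ge\ \frac\epsilon4.$$

Put $W_j=\sum_Aw_j(A)g(A)$, summing over the sets of system $j$. Each such set has at least $Qw_j(A)$ copies, and $\mathbb E|Z|\le\Lambda L\le1$. Hence

$$\frac1M\sum_jW_j\le\Big(1+\frac mQ\Big)\mathbb E|Z|\le\mathbb E|Z|+\frac\epsilon8.$$

For every choice of weights, we have therefore shown that

$$\frac1k\sum_{A\in\mathcal T}g(A)\ge\frac1M\sum_jW_j+\frac\epsilon8. \tag{10}$$

*Step 4: Reweighting.* Run multiplicative weights separately on the sets of each system. In each round, build the instance from the current weights. Estimate every $g(A)$ to within $\epsilon/64$ by repeated runs of the assumed algorithm, and use the estimates as gains. Since the reserves are bounded, polynomially many runs give exponentially small error probability. Inequality (10) then holds for the estimates with margin $3\epsilon/32$.

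After polynomially many rounds, the average regret in each system is at most $\epsilon/16$. Let $\overline W_j$ be the average estimated value of $W_j$ over these rounds. The best set of system $j^*$ gains at least the mean gain of the sets in $\mathcal T$, so

$$\overline W_{j^*}\ge\frac1M\sum_j\overline W_j+\frac{\epsilon}{32}.$$

A system with the smallest $\overline W_j$ is therefore a NO system. $\square$

**PROOF OF THEOREM 6.1.** We use the list-pruning method familiar from the theory of selective and membership comparable sets [12]. Take a formula with exactly one satisfying assignment. Maintain a list of distinct assignments to an initial segment of its variables, starting with the empty assignment.

At each stage, extend every entry in both ways to the next variable. While the list has at least $M$ entries, reduce $M$ of the restricted formulas to set systems. At most one is YES. Apply Lemma 6.2 and delete the entry that it identifies.

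The list never has more than $2M$ entries. With high probability, the prefix of the satisfying assignment is never deleted. Checking the final entries finds that assignment, so NP = RP. $\square$

## 7 APPLICATION TO GENERAL LOTTO GAMES

A defender chooses a random vector $Z\ge0$ with $\mathbb E|Z|\le X$. An attacker who knows its distribution chooses an independent $V\ge0$ with $\mathbb E|V|\le Y$. Both budgets are positive, and the defender's loss is $\mathbb E f(\{i:V_i>Z_i\})$. In this section, $R$ and $\Phi$ are taken with $\alpha=0$.

**THEOREM 7.1.** *For every monotone submodular $f$, the smallest loss that the defender can guarantee is $R(X/Y)$.*

**PROOF.** Put $\lambda=X/Y$ and let $\tau$ attain $R(\lambda)$. Almost surely, every $\tau_i<1$. Against a given $Z$, take $V_i=z_i(\tau_i)+\epsilon$. As in Lemma 4.1, the loss is at least $R(\lambda)$. Also,

$$\mathbb E z_i(\tau_i)=\int\Pr(\tau_i>t)\,d\mu_i\le\mathbb E Z_i/\lambda,$$

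so $\mathbb E|V|\le Y+n\epsilon$. The attacker plays $V$ with probability $Y/(Y+n\epsilon)$ and zero otherwise. Letting $\epsilon\to0$ proves the lower bound.

For the upper bound, take the reserve $Z$ of Theorem 4.2 and put $c=\mathbb E|Z|$. Its loss against any $v$ is at most $R(\lambda)-c+\lambda|v|$. If $c=0$, letting $v\downarrow0$ gives $f(N)\le R(\lambda)$, and we are done. Otherwise, the defense $(X/c)Z$ has loss at most

$$R(\lambda)-c+\lambda(c/X)Y=R(\lambda).\qquad\square$$

In the network game of [4], $f(S)$ is the fraction of the edges of a graph $G$ that touch $S$. The defender's security value is thus $1-R(X/Y)$. Put $p(t)=\min\{1,(1-t)Y/X\}$. The value found in [4] for bipartite graphs is $\int_0^1(1-2p(t))^+dt$.

**COROLLARY 7.2.** *Let $G$ have $n$ vertices, at least one edge, and fractional chromatic number $\chi_f$.*

*(a) The security value equals the bipartite value if and only if $\chi_f\le\max\{2,X/Y\}$.*

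*(b) For $X\le Y$, the security value is at most $\frac{2n-1}{6n}\cdot\frac XY$, with equality for the complete graph.*

For $n\ge3$, part (b) strictly improves the upper bound $\frac{n-1}{2n}\cdot\frac XY$ of [4].

**PROOF.** (a) For an admissible vector, $S_t$ misses each edge with probability at least $(1-2p(t))^+$. Suppose an optimal vector gives the bipartite value. Then, for almost every $t$ with $p(t)<1/2$, the set $S_t$ is almost surely independent and contains each non-isolated vertex with probability $p(t)$. Hence $\chi_f\le1/p(t)$. Now let $p(t)$ increase to $\min\{1/2,Y/X\}$.

Conversely, if $\chi_f\le2$, the graph is bipartite. Use (6) with $\xi_i=U$ on one side and $\xi_i=1-U$ on the other. If $2<\chi_f\le X/Y$, take a random independent set $I$ containing each vertex with probability $Y/X$, and put $\tau=U\mathbf 1_I$ with $U$ independent of $I$. Both constructions miss each edge with probability exactly $(1-2p(t))^+$.

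(b) Let $\phi$ interpolate the values $(n-s)(n-s-1)/(n(n-1))$ linearly between the integers $s=0,\dots,n$. Take $\xi_i=(\pi(i)-U)/n$ in (6), where $\pi$ is an independent uniform permutation. Then $S_t$ misses each edge with probability $\phi(np(t))$. On the complete graph no admissible vector does better, by Jensen's inequality, because $\phi$ is convex and nonincreasing. Finally, for $X\le Y$,

$$\int_0^1\phi(np(t))\,dt=\frac XY\cdot\frac1n\Big(\frac{n+1}3-\frac12\Big)=\frac{2n-1}{6n}\cdot\frac XY.\qquad\square$$

## 8 CONCLUSION

We studied advance allocation when several items share their emergency charges. For submodular charges, one random number suffices for an optimal algorithm, and randomization gains at most a factor $3/2$. For supplier charges, a closed-form rule achieves the factor $\rho=1.2295\ldots$, which is the polynomial-time threshold unless NP = RP. Our competitive results do not cover $\alpha<1$ or finite upper bounds on demand. The polynomial-time threshold for general submodular charges also remains open.

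## REFERENCES

[1] Arjun Kodialam. Competitive algorithms for bulk allocation under uncertainty: the caterer's problem.

[2] Viswanath Nagarajan and Cong Shi. 2015. Approximation algorithms for inventory problems with submodular or routing costs. arXiv:1504.06560.

[3] Dan Kovenock and Brian Roberson. 2018. The optimal defense of networks of targets. *Economic Inquiry*, 56, 4.

[4] Adel Aghajan, Keith Paarporn, and Jason R. Marden. 2023. The defense of networked targets in General Lotto games. arXiv:2306.06485.

[5] Shipra Agrawal, Yichuan Ding, Amin Saberi, and Yinyu Ye. 2010. Correlation robust stochastic optimization. In *SODA*.

[6] László Lovász. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 235–257.

[7] Michal Feldman, Hu Fu, Nick Gravin, and Brendan Lucier. 2013. Simultaneous auctions are (almost) efficient. In *STOC*.

[8] Uriel Feige. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 4, 634–652.

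[9] Michael Kapralov, Ian Post, and Jan Vondrák. 2013. Online submodular welfare maximization: greedy is optimal. In *SODA*. arXiv:1204.1025.

[10] Sanjeev Arora, Elad Hazan, and Satyen Kale. 2012. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 121–164.

[11] Leslie G. Valiant and Vijay V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 85–93.

[12] Mitsunori Ogihara. 1995. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24, 5, 1068–1081.
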